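# The Approximability of Social Welfare for Fresh Campaigns with Any Mix of Competing and Complementary Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In the utility-driven independent cascade model (UIC), items spread through a social network and each user adopts the bundle she finds most useful. Approximation guarantees for social welfare were known when the items are all complementary or all competing. Banerjee, Chen and Lakshmanan left open the case of an arbitrary mix. We settle it, up to a universal constant, for campaigns with no prior allocation. For $m$ items with seed budgets between $b$ and $\lambda b$, let

$$\Psi=\min\Big\{m,\ \Gamma\Big(1+\frac{\log m}{(\log\Gamma)^2}\Big)+\log\lambda\Big\},\qquad \Gamma=\max\{2,\,m^{1/(b+1)}\}.$$

We give a randomized algorithm whose expected welfare is within a factor $O(\Psi)$ of optimal for every valuation and noise distribution. It runs in polynomial time given a table of, or value and demand oracles for, the expected best utility available from each itemset. Conversely, unless W[1] has randomized fixed-parameter algorithms, a factor $\Omega(\Psi)$ is necessary, even without noise and with running time $f(m)\,n^{O(1)}$ on $n$ nodes. For equal budgets, the optimal factor thus falls from $\Theta(\sqrt m)$ at one seed per item to $\Theta(\log m)$ at $\log m$ or more seeds per item.

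## 1. Introduction

Influence maximization (IM) asks for a few seed users from whom an item will spread as widely as possible [10]. A platform that promotes many items must also account for how they interact. A phone makes a matching watch more attractive and a second phone less attractive. A realistic catalog contains both kinds of interaction.

The UIC model of Banerjee, Chen and Lakshmanan [2] can express all such interactions, because adoption is governed by a utility function on bundles. Its objective is *social welfare*, the expected total utility of the users. For complementary items, [2] gives a $(1-1/e-\epsilon)$-approximation. For competing items with no prior allocation, [1] approximates welfare within a factor $O(\min\{m,u_{\max}/u_{\min}\})$, where $u_{\max}/u_{\min}$ compares the best bundle with the worst item. That paper ends by asking for algorithms that handle an arbitrary mix.

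A mix combines two difficulties. The first is *blocking*: a poor item that arrives early can prevent the adoption of a good one. The second is *assembly*: a valuable bundle may form at a user out of items that come from different seeds and are nearly worthless alone. The analysis in [2] needs the absence of blocking. The factor-$m$ analysis in [1] bounds the welfare of all items by the sum of their separate welfares, which fails under complementarity.

In this paper we place no restriction on the valuation. We consider *fresh campaigns*, in which the host chooses the seeds of all items. Under the access and complexity assumptions in the abstract, the best approximation factor is $\Theta(\Psi)$. Some cases are listed below.

| Budgets | Optimal factor |
|---|---|
| all equal to 1 | $\Theta(\sqrt m)$ |
| all equal to a constant $b$ | $\Theta(m^{1/(b+1)})$ |
| all equal to some $b\ge\log m$ | $\Theta(\log m)$ |
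| between $b$ and $\lambda b$, with $b\ge\log m$ | $\Theta(\min\{m,\log(m\lambda)\})$ |

Our contributions are the following.

- We prove a separation theorem. It bounds the optimal welfare by the inner product of two sequences, one depending only on the network and the other only on the items (§4.2).
- We prove the lower bound $\Omega(\Psi)$ by a direct reduction from Multicolored Clique. It uses no PCP machinery and applies to algorithms with any computable dependence on $m$ (§4.3).
- We design the algorithm MixGRD, which attains $O(\Psi)$ in expectation (§5.1).
- For competing items, MixGRD attains $O(\log(m\lambda))$ at every budget level (§5.2). With comparable budgets, this improves the utility-independent guarantee of [1] from $O(m)$ to $O(\log m)$. It also shows that, at small budgets, a mix is strictly harder than either pure case.

We review related work in §2, define the model in §3, and conclude in §6. Logarithms are to base 2, and $m\ge2$.

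## 2. Background & Related Work

**One item IM.** A network is a directed graph $G=(V,E,p)$ with $n$ nodes. Each edge $e$ is *live* independently with probability $p_e$. The *spread* $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular, so greedy selection gives a $(1-1/e-\epsilon)$-approximation [10].

**Multiple item IM.** The Com-IC model [14] allows competition or complementarity, but its study concerns two items and counts adoptions. Lakhotia and Kempe [11] coordinate many campaigns that interact through seeding constraints. The closest works are [1] and [2], and we use one idea from each. Lemma 1(b) extends the shortest-path argument of [1, Lemma 1] to bundles. Placing bundles on prefixes of one greedy order comes from [2].

**Social welfare maximization.** Without a network, our problem is a combinatorial auction with several copies of each item. There the configuration LP can be solved with demand queries [4] and rounded within a factor $O(m^{1/(b+1)})$ (see [12]). Our rounding is the standard method of sampling with alteration [15, 3]. Its submodular variant uses a property of fractionally subadditive functions [8]. Welfare under network externalities, without recursive propagation, is studied in [7].

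**Hardness of packing and covering.** Our first hard design uses the familiar set system with one element for every $(b+1)$-tuple of sets, as in [5]. Our use of geometrically growing levels that interfere with one another is in the spirit of the hardness of unique coverage [6].

Hardness results for auctions do not imply our bound. On an edgeless network the problem is an integer program in $2^m$ variables, which is exactly solvable in time $f(m)$ times a polynomial [13]. Auctions also admit a constant factor once $b\ge\log m$.

To our knowledge, no earlier work gives approximation guarantees for UIC with unrestricted valuations.

## 3. UIC Model under an Arbitrary Mix

**Review of the model.** Let $\mathbf I$ be the set of $m$ items. The utility of $T\subseteq\mathbf I$ is $\mathcal U(T)=\mathcal V(T)-\mathcal P(T)+\mathcal N(T)$. The valuation $\mathcal V$ is any monotone set function with $\mathcal V(\emptyset)=0$. The price $\mathcal P$ and the zero-mean noise $\mathcal N$ are additive. An *allocation* $\mathcal S$ gives each item $i$ to at most $b_i$ seed nodes, where $1\le b_i\le n$. A node may receive several items. We write $B=\sum_i b_i$.

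**Possible worlds.** A world $w=(w_1,w_2)$ consists of a live-edge graph $w_1$ and an independent sample $w_2$ of the noise. It determines a utility function $\mathcal U_w$, common to all nodes.

Each node has a *desire set* and an initially empty *adoption set*. At time 1, its desire set consists of the items allocated to it. At time $\tau>1$, the desire set gains everything that its live in-neighbors had adopted by time $\tau-1$. At each time, the node adopts a subset of its desire set that maximizes $\mathcal U_w$ among the supersets of its previous adoption set. Ties may be broken by any fixed rule. A node's utility is therefore nonnegative and never decreases.

The welfare $\rho(\mathcal S)$ is the expected sum of the final utilities.

**Problem 1.** Given the network, the utilities and the budgets, find an allocation maximizing $\rho$.

We denote the optimum by $\mathrm{OPT}$. An algorithm has *factor* $\alpha$ if its expected welfare is at least $\mathrm{OPT}/\alpha$. For positive integers $b$ and $\lambda$, an *$(m,b,\lambda)$-instance* has $m$ items and all budgets in $[b,\lambda b]$.

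**Access to utilities.** Our algorithm uses the utilities only through the monotone function

$$g(R)=\mathbb E\Big[\max_{T\subseteq R}\mathcal U_w(T)\Big].$$

This function does not depend on the network. In the notation of [1], $g(\{i\})$ is the expected truncated utility of $i$, and $g(\mathbf I)=u_{\max}$.

We assume value and demand oracles for $g$. A demand query supplies prices $y_i\ge0$ and asks for a set $R$ maximizing $g(R)-\sum_{i\in R}y_i$. Both oracles take polynomial time when $g$ is given as a table. They also do when there is no noise and the bundles of positive utility are listed explicitly.

## 4. Properties of UIC

### 4.1 Two bounds on welfare

Give each pair $\omega=(v,w_1)$ the measure $\mu(\omega)=\Pr[w_1]$. Let $\mathrm{cov}(S)$ be the set of pairs in which $v$ is reachable from $S$, so that $\mu(\mathrm{cov}(S))=\sigma(S)$. Given an allocation, let $R(\omega)$ be the set of items having a seed that reaches $v$ in $w_1$.

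**Lemma 1.**

*(a) Every allocation satisfies $\rho(\mathcal S)\le\sum_\omega\mu(\omega)\,g(R(\omega))$.*

*(b) Let $|S|=k$. Allocate bundles $R_1,\dots,R_k$ to $S$ by a uniformly random bijection, and allocate nothing else. The expected welfare is at least $\frac{\sigma(S)}{k}\sum_j g(R_j)$.*

*Proof.* (a) Node $v$ adopts a subset of $R(\omega)$, and $R(\omega)$ does not depend on the noise.

(b) Fix $(v,w_1)\in\mathrm{cov}(S)$. Choose a shortest live path $v_0,\dots,v_\ell=v$ from $S$ to $v$, independently of the noise and the bijection. Node $v_j$ is at distance exactly $j$ from $S$, so it adopts nothing before time $j+1$. For $j\ge1$, it is then free to adopt the set that $v_{j-1}$ adopted at time $j$. By induction, the final utility of $v$ is at least the utility of $v_0$ at time 1. Over the noise and the bijection, the latter has mean $\frac1k\sum_jg(R_j)$. Now sum over $\mathrm{cov}(S)$. ∎

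### 4.2 Separating the network from the items

For any ordering $s_1,\dots,s_n$ of the nodes, put $S_k=\{s_1,\dots,s_k\}$ and

$$\delta_k=\max_{v\in V}\ \sigma(S_{k-1}\cup\{v\})-\sigma(S_{k-1}).$$

By submodularity, $\delta_k$ is nonincreasing.

On the item side, let $\Lambda(k)$ be the value of the configuration LP for $k$ isolated users:

$$\Lambda(k)=\max\Big\{\sum_{R\subseteq\mathbf I}x_R\,g(R)\ :\ \sum_Rx_R\le k,\quad \sum_{R\ni i}x_R\le b_i\ \ \forall i,\quad x\ge0\Big\}.$$

Write $\Delta_k=\Lambda(k)-\Lambda(k-1)$. Removing at most one unit of mass from an optimal solution shows that $0\le\Delta_k\le g(\mathbf I)$. Nonempty bundles have total mass at most $B$, so $\Delta_k=0$ for $k>B$.

**Theorem 1.** *For every instance of Problem 1 and every ordering of the nodes,*

$$\mathrm{OPT}\le4\sum_{k=1}^n\delta_k\Delta_k .$$

*Proof.* Fix an optimal allocation. The sets $D_k=\mathrm{cov}(S_k)\setminus\mathrm{cov}(S_{k-1})$ partition all pairs, and $\mu(D_k)\le\delta_k$. For $j\in\mathbb Z$, let

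$$J_j=\{k:2^{j-1}<\delta_k\le2^j\},\qquad \Omega_j=\bigcup_{k\in J_j}D_k,\qquad n_j=|\{k:\delta_k>2^{j-1}\}|.$$

The sets $\Omega_j$ cover all pairs up to measure zero, and $\mu(\Omega_j)\le2^jn_j$.

Suppose $J_j$ is nonempty, with least element $k$. Then $\Omega_j$ is disjoint from $\mathrm{cov}(S_{k-1})$, so any single node covers measure at most $\delta_k\le2^j$ in $\Omega_j$. Hence the pairs $\omega\in\Omega_j$ with $i\in R(\omega)$ have measure at most $2^jb_i$. It follows that

$$x_R=2^{-j}\mu\{\omega\in\Omega_j:R(\omega)=R\}$$

is feasible for $\Lambda(n_j)$. By Lemma 1(a) and the monotonicity of $\delta_k$,

$$\mathrm{OPT}\le\sum_j2^j\Lambda(n_j)=\sum_{k=1}^n\Delta_k\sum_{j:\,2^j<2\delta_k}2^j\le4\sum_{k=1}^n\delta_k\Delta_k.\qquad∎$$

### 4.3 Hardness of approximation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $b(m)$ and $\lambda(m)$ be computable positive integer functions. Suppose a deterministic algorithm has factor $c\Psi$ on all $(m,b(m),\lambda(m))$-instances with $m$ sufficiently large.*

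*(i) If it runs in time $f(m)\,n^{O(1)}$ for a computable $f$, then FPT = W[1].*

*(ii) If it runs in polynomial time, and $b,\lambda$ are polynomially bounded and polynomial-time computable, then P = NP.*

*For a randomized algorithm, the conclusions are that W[1] has randomized fixed-parameter algorithms and that NP = RP, respectively. All of this holds even for noise-free instances whose positive-utility bundles are listed explicitly.*

We reduce from Multicolored Clique. The input is a graph $H$ with $\kappa\ge2$ color classes, each identified with $\{1,\dots,\nu\}$. The question is whether some clique has one vertex of each color. This problem is NP-hard, and it is W[1]-hard with parameter $\kappa$ [9]. Put $d=2\kappa+\binom\kappa2\ge5$, and take any $m\ge(2d)^4$.

The idea is as follows. Users are divided into $L$ levels, and each user sits behind a *lock* that only a clique can open. With the locks open, every user assembles a valuable bundle from separately seeded items, and each level yields $\gamma$ units of welfare. With the locks closed, valuable bundles must be seeded whole. The budgets then cost a factor $\gamma$, and blocking between levels costs a further factor $L$.

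#### The lock

Consider a family of ordered lists over a set $Q$. An element of $X\subseteq Q$ *wins* if it is the first member of $X$ on some list.

**Claim 1.** *In polynomial time one can construct $Q$ and lists such that every $X\subseteq Q$ has at most $d$ winners, and any $X$ with $d$ winners yields a multicolored clique. Conversely, such a clique yields a set $X$ of size $d$ all of whose members win.*

*Proof.* Let $Q$ contain points $(\chi,0),\dots,(\chi,\nu)$ for each color $\chi$, and an element $q_{\chi\chi'}$ for each pair of colors. For each color, make two lists of its points, one increasing and one decreasing. For a vertex $x$ of color $\chi$, define the sequence

$$Z(\chi,x)=(\chi,0),(\chi,1),\dots,(\chi,x-2),\ (\chi,\nu),(\chi,\nu-1),\dots,(\chi,x+1).$$

It omits exactly the points $x-1$ and $x$. For each edge $xy$ between colors $\chi$ and $\chi'$, make the list $Z(\chi,x),\,Z(\chi',y),\,q_{\chi\chi'}$.

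A winning point is the least or the greatest point of its color in $X$. So there are at most $d$ winners.

If there are $d$, then $X$ has at least two points of each color, and every $q_{\chi\chi'}$ wins on the list of some edge $xy$. The points of color $\chi$ in $X$ must then be exactly $x-1$ and $x$. Thus $X$ determines one vertex per color, and these vertices are pairwise adjacent.

For the converse, take the points $x-1$ and $x$ for each clique vertex $x$, together with all the $q_{\chi\chi'}$. ∎

#### Items and budgets

For positive integers $\gamma$ and $L$, put $K=16\gamma$ and $a_t=bK^{t-1}$. A *$(\gamma,L)$-design* has $\gamma a_t$ *groups* at each level $t=1,\dots,L$. Some items are designated as *keys*. Each group has a *core*, which is an itemset containing exactly $2d$ keys. We require the following.

- **(D1)** All cores have the same size. Groups at different levels have different cores. Distinct cores $C,C'$ satisfy $|C\setminus C'|\ge2$.
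- **(D2)** A key $i$ lies in the cores of at most $b_i$ groups. Any other item $i$ lies in the cores of at most $2b_i$ groups, all at one level.
- **(D3)** One of two conditions holds:
  - **(A)** Cores at different levels are disjoint, and for each $t$, every allocation gives a whole level-$t$ core to at most $a_t$ nodes.
  - **(B)** For each $t$, some item $i_t$ of budget at most $a_t$ lies in every level-$t$ core.

**Claim 2.** *There is a design with at most $m$ items, budgets in $[b,\lambda b]$, and $\gamma L=\Omega(\Psi)$.*

*Proof.* Write $\Phi=\Gamma(1+\log m/(\log\Gamma)^2)$. We give three designs. In each, (D1) and (D2) follow directly from the description.

*Design 1, for $\Gamma\ge484$.* Take $\gamma=\lfloor\Gamma/11\rfloor\ge\sqrt\Gamma$ and $L=1+\lfloor(b+1)/\log K\rfloor$. All budgets are $b$. Level $t$ consists of $K^{t-1}$ blocks of $\gamma b$ groups, and different blocks use disjoint items. Each group has $2d$ private keys. For every set of $b+1$ groups in a block, one further item lies in the cores of exactly those groups.

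Any $b+1$ cores of a block, with repetitions allowed, share an item. So at most $b$ nodes receive a whole core of that block, which gives (A).

A block has $\binom{\gamma b}{b+1}\le(e\gamma)^{b+1}$ non-key items. It has $2d\gamma b\le(e\gamma)^{b+1}$ keys, because $\gamma b\le(e\gamma)^{(b+1)/2}$ and $2d\le m^{1/4}\le\gamma^{(b+1)/2}$. There are at most $2K^{L-1}\le2^{b+2}$ blocks. The number of items is therefore at most

$$4(2e\gamma)^{b+1}\le(11\gamma)^{b+1}\le m.$$

Since $b+1=\log m/\log\Gamma$ and $K\le\Gamma^2$, we have $\gamma L=\Omega(\Phi)$.

*Design 2.* Take $\gamma=1$ and $L=\lfloor(\log m)/8\rfloor\ge1$. All budgets are $b$. Level $t$ has $16^{t-1}$ cores, each shared by $b$ groups. Each core consists of $2d$ keys, and distinct cores are disjoint. Condition (A) holds, and there are at most $2d\cdot16^L\le m$ items. If $\Gamma<484$, then $\gamma L=\Omega(\log m)=\Omega(\Phi)$.

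*Design 3, for $\lambda\ge16$.* Take $\gamma=1$ and $L=\lfloor\frac14\min\{m,\log\lambda\}\rfloor$. All groups share the same $2d$ keys, each of budget $16^Lb$. The groups at level $t$ share two further items, each of budget $a_t$. Condition (B) holds, and there are $2d+2L\le m$ items.

The best applicable design has $\gamma L=\Omega(\max\{\Phi,\min\{m,\log\lambda\}\})=\Omega(\Psi)$. ∎

Fix this design. Pad it to $m$ items with items of budget $b$ that lie in no core.

#### Value, price and utility

Let $u_t=4^t/a_t$, which decreases in $t$ and is at most 4. Let $\varepsilon=u_L/(2\gamma L)$. There is no noise. Every single item has utility $\varepsilon$. For a level-$t$ core $C$ and an item $i\notin C$, set

$$\mathcal U(C)=2u_t,\qquad \mathcal U(C\cup\{i\})=u_t.$$

All other nonempty sets have utility $-1$. By (D1), the set $C\cup\{i\}$ contains no core other than $C$, so $\mathcal U$ is well defined. Give every item price 9. Then $\mathcal V(T)=\mathcal U(T)+9|T|$ is monotone.

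We say that a node *completes* when it adopts a set containing a core. The definition of $\mathcal U$ gives two facts.

- **(F1)** A node's first nonempty adoption is either a core or a single item. In the latter case we call the item its *first single*. As soon as its desire set contains a core, the node adopts one core together with its first single, if it has one. It makes no other change.
- **(F2)** If a node completes at time $\tau$, its live out-neighbors complete by time $\tau+1$.

#### The network

The nodes with no incoming edges are called *ports*. Each group has two private copies of $Q$ as ports, called its *locks*. For each non-key item $i$, use (D2) to split the groups whose cores contain $i$ into at most $b_i$ sets of size at most two. Create one port for each set, belonging to the groups in that set.

Thus a port belongs to at most two groups, both at one level, which we call the level of the port. A group with core $C$ has $|C|-2d$ ports outside its locks.

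A *selector* for a list of ports $z_1,\dots,z_r$ is a new path $y_r\to\dots\to y_1$ together with the edges $z_j\to y_j$. Its output is $y_1$. Earlier ports on the list are strictly nearer to the output, which gives a third fact.

- **(F3)** If no $y_j$ is a seed, the first nonempty adoption of the output is the adoption of the first seeded port on the list whose edge is live. An unseeded path attached to the output passes on this first adoption.

Let $N=8B$. Each level-$t$ group has $N4^{L-t}$ *consumers*. A consumer is a private subnetwork with a *hub* node and the following parts.

1. There is a selector for each list of each of the group's two locks.
2. Each output of these selectors, and each non-lock port of the group, is joined to the hub by a new path. These paths have length $P+2$, where $P$ is the total number of ports.
3. If $t<L$, there is one more selector, the *gate*, whose output has an edge to the hub. It lists all ports of levels greater than $t$, in decreasing order of level. Its edge from a level-$r$ port has probability $p_{t,r}=2^{t-r}/(\gamma a_t)$.
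4. The hub has edges to $M$ private leaves, where $M$ is the number of non-leaf nodes in the whole network.

All other edges have probability 1. The instance has size polynomial in $|H|,m,b,\lambda$.

Only hubs have in-degree greater than two. For a fixed hub, the events that the different ports reach it are independent. Among the ports that reach it, one of larger level is strictly nearer.

We measure welfare in units of $N4^LM$ and give each consumer *weight* $1/(N4^L)$. A level-$t$ group then has weight $4^{-t}$, and all of level $t$ has weight $\gamma/u_t$. A level-$r$ port reaches no level-$t$ hub if $r<t$. If $r\ge t$, the expected weight of the level-$t$ consumers whose hubs it reaches is at most

$$2^{1-t-r}.\tag{1}$$

#### Welfare in the two cases

**Claim 3.** *If $H$ has a multicolored clique, then $\mathrm{OPT}\ge\gamma L$.*

*Proof.* Put each non-key item on its ports. In each group, put the $2d$ keys bijectively on the two copies of the set $X$ from Claim 1. By (D2), this respects the budgets.

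Each port holds at most one item. By induction, a selector or path node sees at most two items and never completes. By (F3), each hub sees its group's whole core, plus at most one item from the gate. By (D1), it sees no other core. So the hub and its leaves complete with the group's core, and level $t$ contributes at least $u_t\cdot\gamma/u_t=\gamma$. ∎

An allocation *opens* a lock if the set of seeded ports in that lock has $d$ winners. For the next two claims, fix an allocation that opens no lock.

Call a consumer *clean* if none of its private nodes is a seed. Call a port *hot* if it completes, which can happen only at time 1. In case (A), a *$j$-token* is a port that adopts a level-$j$ core. In case (B), it is a port that is allocated $i_j$. In both cases there are at most $a_j$ such ports.

**Claim 4.** *Suppose the hub of a clean consumer completes with a level-$j$ core. Then a hot port reaches it. If $r$ is the largest level of such a port, then a $j$-token of level at least $r$ also reaches it.*

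*Proof.* Let a non-leaf node $v$ of the consumer complete with core $C$. We first show that some live in-neighbor of $v$ completed earlier with a core that meets $C$.

Otherwise, by (F1), every item of $C$ is the first single of an in-neighbor. This is impossible if $v$ has in-degree at most two. If $v$ is the hub, then by (F3) the paths from each lock supply at most $d-1$ distinct first singles. The other ports of the group supply at most $|C|-2d$, and the gate supplies at most one. The total is at most $|C|-1$, a contradiction.

Let the hub complete at time $\tau$. Applying this observation repeatedly leads back to a hot port at live distance at most $\tau-1$. In case (A), cores that meet have the same level, so this port is a $j$-token. In case (B), the item $i_j$ has traveled to the hub from a $j$-token at distance at most $\tau-1$.

By (F2), every hot port is at distance at least $\tau-1$. So the token is at least as near as every hot port, and its level is at least $r$. ∎

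**Claim 5.** *An allocation that opens no lock has welfare less than 2000.*

*Proof.* Utilities are at most 8, so the non-leaf nodes contribute at most 1. At most $B$ consumers are not clean, and their leaves contribute at most 1. The leaves of clean consumers whose hubs do not complete contribute at most $\varepsilon\sum_t\gamma/u_t\le1$.

For $r\ge t$, consider the clean level-$t$ consumers whose hub completes with a level-$j$ core and for which $r$ is the largest level of a hot port reaching the hub. Let $Y(j,t,r)$ be $u_j$ times their expected weight. By Claim 4, the welfare is at most $3+2\sum Y(j,t,r)$.

Let $h_r$ be the number of hot level-$r$ ports. We have three bounds:

$$Y(j,t,r)\le\gamma u_j/u_t,\tag{2}$$

$$Y(j,t,r)\le\frac{h_r}{a_j}\,2^{1+2j-t-r},\tag{3}$$

$$Y(j,t,r)\le2^{1+2j-t-r}\exp\Big(-\sum_{r'>r}h_{r'}\,p_{t,r'}\Big).\tag{4}$$

Bound (2) uses the total weight of level $t$. Bound (3) sums (1) over the hot level-$r$ ports.

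For (4), Claim 4 requires that some $j$-token of level at least $r$ reach the hub while no hot port of level greater than $r$ does. For a fixed token, these two events are incompatible if the token is itself such a hot port, and independent otherwise. Now sum (1) over the at most $a_j$ tokens and use $u_ja_j=4^j$.

If $j>t$, then (2) gives $Y\le\gamma(4\gamma)^{t-j}\le4^{t-j}$. Together with (4) for $j\le t$, this gives $Y\le2\cdot4^{-|j-t|}$ in all cases.

For an integer $\ell\ge1$, call a triple *$\ell$-large* if $Y\ge2^{1-\ell}$. The last bound, then (4), then (3), show that an $\ell$-large triple satisfies

$$|j-t|\le\ell/2,\qquad 0\le r-t\le2\ell,\qquad h_r\ge4^{-\ell}a_j.\tag{5}$$

Suppose $(j,t,r)$ and $(j',t',r')$ are both $\ell$-large, with $D=t'-t\ge3\ell$. By (5), we have $r'>r$, $\ j'-t\ge D-\ell/2\ge1$ and $r'-t\le D+2\ell$. Hence

$$h_{r'}\,p_{t,r'}\ \ge\ 4^{-\ell}\cdot\frac{(16\gamma)^{j'-t}}{\gamma}\cdot2^{-D-2\ell}\ \ge\ 2^{3D-6\ell}\ \ge\ 8^\ell.$$

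Then (4) gives $Y(j,t,r)\le2^{1+\ell}e^{-8^\ell}<2^{1-\ell}$, a contradiction.

So the $\ell$-large triples use at most $3\ell$ values of $t$. By (5), there are at most $3\ell(\ell+1)(2\ell+1)$ of them. If $\ell$ is the least index for which a triple is $\ell$-large, then $Y\le2^{2-\ell}$. Therefore

$$\sum Y(j,t,r)\le\sum_{\ell\ge1}2^{2-\ell}\cdot3\ell(\ell+1)(2\ell+1)=864,$$

and the welfare is at most $1731$. ∎

*Proof of Theorem 2.* By Claim 2, we can choose $c$ so that $c\Psi\le\gamma L/4000$. Let $m$ be the larger of $(2d)^4$ and the point from which the algorithm's guarantee holds. Run the algorithm on the instance above, and accept if its output opens a lock. This test takes polynomial time.

By Claim 1, we never accept when $H$ has no multicolored clique. If $H$ has one, Claim 3 shows that the output has welfare at least 4000, so it opens a lock by Claim 5.

For a randomized algorithm, the bound of 4000 holds in expectation. Welfare never exceeds $8n$, so a lock is opened with probability $\Omega(1/n)$, and $O(n)$ repetitions suffice.

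Finally, $m$ is polynomial in $\kappa$, and the instance has size polynomial in $|H|,m,b(m),\lambda(m)$. This gives both (i) and (ii). ∎

## 5. Approximation Algorithms

A *candidate* of length $k$ is a list of bundles $R_1,\dots,R_k$ in which each item $i$ occurs at most $b_i$ times. Given an ordering of the nodes, write $\sigma_k=\sigma(S_k)$. The *value* of the candidate is $\frac{\sigma_k}{k}\sum_jg(R_j)$.

By Lemma 1(b), placing the candidate on $S_k$ in random order earns at least its value in expectation, whatever blocking occurs. It remains to find a candidate whose value is comparable to the bound in Theorem 1.

### 5.1 MixGRD Algorithm

> **Algorithm 1: Round$(k,\gamma)$**
>
> 1. Compute an optimal solution $x$ of the LP defining $\Lambda(\gamma k)$.
> 2. Draw $k$ bundles independently. Each draw selects $R$ with probability $x_R/(6\gamma k)$, and is empty with the remaining probability.
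> 3. For each item $i$ that occurs more than $b_i$ times, delete $i$ from all the bundles.
> 4. Return the resulting candidate.

> **Algorithm 2: MixGRD**
>
> 1. Order the nodes greedily by estimated spread, using Monte Carlo estimates with additive error at most $1/2$. Let $\hat\sigma_k$ be the estimate of $\sigma_k$.
> 2. For each item $i$, form the candidate consisting of $b_i$ copies of $\mathbf I_i=\{j:b_j\ge b_i\}$.
> 3. For each $k\le n$, form the candidates Round$(k,2)$ and Round$(k,\gamma(k))$, where $\gamma(k)=\max\{2,\lceil(mb/k)^{1/b}\rceil\}$.
> 4. Choose the candidate maximizing $\frac{\hat\sigma_k}{k}\sum_jg(R_j)$, where $k$ is its length. Allocate it to $S_k$ by a uniformly random bijection.

Separation for the dual of the LP is a demand query. The ellipsoid method therefore finds an optimal $x$ of polynomial support in polynomial time [4].

Step 1 of MixGRD needs $O(n^2)$ estimates. By Hoeffding's inequality, $O(n^2\log n)$ fresh simulations per estimate make all of them accurate with probability at least $1/2$. MixGRD thus runs in polynomial time, and it never simulates the multi-item diffusion.

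**Lemma 2.** *Let $\gamma\ge2$ and $\gamma^b\ge mb/k$. The output of Round$(k,\gamma)$ satisfies*

$$\mathbb E\sum_jg(R_j)\ \ge\ \frac{\Lambda(\gamma k)-\Lambda(k)}{12\gamma}.$$

*Proof.* Condition on one draw being $R$, and let $i\in R$. Item $i$ is deleted only if at least $b_i$ other draws contain it. This has probability at most

$$\binom{k-1}{b_i}\Big(\frac{b_i}{6\gamma k}\Big)^{b_i}\le\Big(\frac e{6\gamma}\Big)^{b_i}\le(2\gamma)^{-b_i}.\tag{6}$$

Call $R$ *heavy* if $\sum_{i\in R}(2\gamma)^{-b_i}>1/2$, and *light* otherwise. A light bundle survives intact with probability at least $1/2$.

The sequence $j(2\gamma)^{-j}$ decreases over the positive integers, so

$$\sum_{R\text{ heavy}}x_R\le2\sum_ib_i(2\gamma)^{-b_i}\le2mb(2\gamma)^{-b}\le k.$$

The heavy part of $x$ is therefore feasible for $\Lambda(k)$. Hence the light part has objective value at least $\Lambda(\gamma k)-\Lambda(k)$. Each nonempty light bundle $R$ is drawn $x_R/(6\gamma)$ times in expectation, and the lemma follows. ∎

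Lemma 2 controls only an increment of $\Lambda$. This suffices, because Theorem 1 is stated in terms of increments.

**Theorem 3.** *Given value and demand oracles for $g$, MixGRD runs in polynomial time and has factor $O(\Psi)$ on every $(m,b,\lambda)$-instance of Problem 1.*

*Proof.* Condition on an outcome of Step 1 in which all estimates are accurate. This costs a factor of at most 2. The greedy choice gives $\sigma_k-\sigma_{k-1}\ge\delta_k-1$. Since $\sigma_k\ge k$, we obtain

$$k\delta_k\le\sum_{j\le k}\delta_j\le2\sigma_k.\tag{7}$$

Let $W$ be the largest expected value of any of the candidates. We have $\sigma_k/2\le\hat\sigma_k\le3\sigma_k/2$, so Lemma 1(b) shows that the expected welfare is at least $W/3$. We bound $\mathrm{OPT}/W$ by each of the two terms in the definition of $\Psi$.

*The first term.* Let $S_i^*$ be the seed set of item $i$ in an optimal allocation. If $i$ has the least budget in $R(\omega)$, then $R(\omega)\subseteq\mathbf I_i$ and $\omega\in\mathrm{cov}(S_i^*)$. Submodularity and (7) give

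$$\sigma(S_i^*)\le\sigma_{b_i-1}+b_i\delta_{b_i}\le3\sigma_{b_i}.$$

By Lemma 1(a),

$$\mathrm{OPT}\le\sum_i\sigma(S_i^*)\,g(\mathbf I_i)\le3\sum_i\sigma_{b_i}\,g(\mathbf I_i)\le3mW.$$

*The second term.* Define $k_0=\lceil\Gamma\rceil b$, $\ \gamma_t=\gamma(k_t)$ and $k_{t+1}=\gamma_tk_t$. Let $T$ be the first index with $k_T\ge\min\{n,B\}$. We split the sum in Theorem 1 at the points $k_t$. Terms beyond $k_T$ are absent or zero.

For an item of least budget, the candidate of Step 2 has value at least $\sigma_b\,g(\mathbf I)$. So the terms with $k\le k_0$ sum to at most

$$g(\mathbf I)\,\lceil\Gamma\rceil\sum_{k\le b}\delta_k\le2\lceil\Gamma\rceil W.$$

For $t<T$, (7) and Lemma 2 show that the terms with $k_t<k\le k_{t+1}$ sum to at most

$$\frac{2\sigma_{k_t}}{k_t}\big(\Lambda(\gamma_tk_t)-\Lambda(k_t)\big)\le24\gamma_tW.$$

Consequently,

$$\mathrm{OPT}\le\Big(8\lceil\Gamma\rceil+96\sum_{t<T}\gamma_t\Big)W.\tag{8}$$

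It remains to bound the sum in (8). Put $y_t=\frac1b\log(mb/k_t)$ and $\eta=\log\Gamma$. Since $k_t\ge2^{t+1}b$ and $B\le m\lambda b$, we have $T\le\log(m\lambda)$. Indices with $y_t\le1$ have $\gamma_t=2$, so together they contribute $O(\log(m\lambda))$.

Suppose some $y_t>1$. From $m\le\Gamma^{b+1}$ we get $y_t\le y_0\le\eta$. Thus $\Gamma>2$, which implies $b\le(\log m)/\eta$. Every index with $y_t>1$ satisfies

$$\gamma_t\le2\cdot2^{y_t},\qquad y_{t+1}\le y_t-y_t/b.$$

We bound these indices by two geometric series, using $1/(1-2^{-x})=O(1+1/x)$.

- While $y_t\ge\eta/2$, it falls by at least $\eta/(2b)$ per step. These indices contribute $O(\Gamma(1+b/\eta))$.
- While $1<y_t<\eta/2$, it falls by at least $1/b$ per step. These indices contribute $O(b\sqrt\Gamma)=O(\Gamma b/\eta)$.

The coefficient in (8) is therefore

$$O\Big(\Gamma\Big(1+\frac{\log m}{\eta^2}\Big)+\log m+\log\lambda\Big).$$

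Since $\Gamma/\eta^2=\Omega(1)$, the term $\log m$ is absorbed by the first term. ∎

If the table of $g$ is known only up to a constant factor, we can run MixGRD on the monotone closure of the estimates. Both parts of Lemma 1 then hold up to constants, and so does Theorem 3.

### 5.2 Competing items

When the items only compete, a bundle that loses some of its items keeps part of its value. This removes the polynomial term.

**Theorem 4.** *If $\mathcal V$ is submodular, then MixGRD, with the same oracles, has factor $O(\log(m\lambda))$ on every $(m,b,\lambda)$-instance of Problem 1.*

*Proof.* Fix the noise and a bundle $R$, and let $A\subseteq R$ maximize the submodular function $\mathcal U_w$. Order $A$ arbitrarily, and let $\alpha_i$ be the marginal utility of $i$ over its predecessors. Then $\sum_{i\in A}\alpha_i=\mathcal U_w(A)$. Submodularity and the optimality of $A$ give

$$\alpha_i\ge\mathcal U_w(A)-\mathcal U_w(A\setminus\{i\})\ge0,\qquad \mathcal U_w(A')\ge\sum_{i\in A'}\alpha_i\quad\text{for all }A'\subseteq A.$$

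By (6), Round$(k,2)$ deletes each item of a drawn bundle with probability at most $1/4$, independently of the noise. A drawn bundle $R$ therefore keeps expected value at least $\frac34g(R)$. Hence $\mathbb E\sum_jg(R_j)\ge\Lambda(2k)/16$.

Now repeat the derivation of (8) with $k_t=2^tb$. The terms with $k\le b$ contribute at most $2W$. Each of the at most $\lceil\log(m\lambda)\rceil$ later ranges contributes at most $32W$. ∎

Consider one seed per item, with $g$ given as a table and running time $2^{O(m)}n^{O(1)}$. Complementary items admit a constant factor [2], and competing items admit $O(\log m)$. By Theorem 2, a mix requires $\Omega(\sqrt m)$ unless W[1] has randomized fixed-parameter algorithms.

## 6. Conclusions and future work

For fresh campaigns in UIC with unrestricted valuations, the best approximation factor is $\Theta(\Psi)$, given access to $g$ and the complexity assumption of Theorem 2. A simple strategy attains it: rank the nodes by single-item influence, build bundles without consulting the network, and place them on a prefix of the ranking.

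Several questions remain open.

- Our guarantees do not cover prior allocations, because a fixed seed can block the bundles in Lemma 1(b).
- The lower bound is asymptotic in $m$ and has large constants, so it does not determine the best ratio for two or three items.
- For noisy, succinctly described valuations, implementing the oracles for $g$ is a separate computational problem.
- We have not evaluated MixGRD experimentally. Combining it with the scalable prefix-preserving seed selection of [1, 2] is a natural next step.
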